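# A Note on Placing the Redundancy in Function-Correcting Codes for b-Symbol Read Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Function-correcting codes (FCCs) [1] protect the value of a function of the message. They were carried over to $b$-symbol read channels in [3], [4], and a Plotkin-like bound for linear functions was given in [5]. These works append the redundancy to the message, although the $b$-symbol distance depends on the order of the coordinates. We ask where the redundancy should be placed. For every linear function of rank $l$ over $\mathbb F_q$, we determine the optimal redundancy over all placements up to an additive constant depending only on $q$ and $l$. The answer is the maximum of $b$ Plotkin-like expressions. For fixed $q,b,l$, many errors and long messages, it is smaller than the optimum for appended redundancy by an asymptotic factor between $b/2$ and $b$. Over sufficiently large fields, we prove that even spacing is an exactly optimal placement for functions given by MDS matrices, and we decide when it beats appending. For long reads over any fixed field, we find the asymptotic redundancy of almost all linear functions when the rank and the number of errors are proportional to the message length.

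## I. Introduction

A receiver that needs only a function $f(\mathbf u)$ of a message $\mathbf u$ does not have to separate messages with the same function value. Lenz et al. [1] built FCCs on this observation, and linear functions were studied in [2]. The framework was extended to symbol-pair read channels in [3] and to $b$-symbol read channels in [4]. Sampath and Rajan [5] obtained a Plotkin-like bound for linear functions on these channels. It was extended to arbitrary functions in [6], and data protection for the symbol-pair channel was added in [7].

All these works use codewords of the form $(\mathbf u,p(\mathbf u))$. In the Hamming metric, the position of the redundancy is only a convention. In the $b$-symbol metric it matters. For example, let $b=2$ and let $p=f(\mathbf u)$ be the sum of six bits. The encoder
$$\mathbf u\mapsto(p,u_0,u_1,p,u_2,u_3,p,u_4,u_5)$$
puts messages with different sums at pair distance at least $7$, using three redundant bits. With $r$ appended bits, two messages that differ only in $u_5$ are at pair distance at most $r+2$, so five bits are needed. The saving arises because the message symbols keep the redundant symbols in different reads.

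In this work we allow any fixed placement of the redundancy. The message still appears unchanged and in its original order. For linear functions of rank $l$, message length $k$ and $t$ errors, we prove the following.

1. The optimal redundancy is within $q^{2l}$ of an explicit piecewise linear function of $k$ and $t$. For fixed $q$ and $b$, this formula is asymptotically exact whenever $l=o(t)$ (Theorems 2 and 3). Our lower bound covers a larger class of encoders than that of [5], and is also strictly larger.
2. For $q>2^{k+2t+1}$, we characterize the smallest and largest optimal redundancies among functions of rank $l$. The largest is attained by MDS functions, for which even spacing is optimal (Theorem 4). For these functions, moving the redundancy helps if and only if $k>b$ and $(k-l-1)(2t-b-l)\ge l(l+1)$.
3. Over any fixed field, if $b\to\infty$, $b=o(k)$, and $l$ and $t$ are proportional to $k$, we give the asymptotic redundancy of almost all linear functions in closed form (Theorem 5).

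When $q$ and $b$ are fixed and $l$ is proportional to $t$, the question contains the classical problem of optimal codes in the Hamming metric (Section III-C). We do not solve that case.

Interleaving two codes to increase pair distance goes back to Cassuto and Blaum [8]. The closest work on the form of an FCC encoder is [9], [10], which study the cost of systematic encoding in the Hamming metric. In that metric, over large fields, protecting a function costs as much as protecting the whole message [11]. Our results show that this fails for $b$-symbol reads once the placement is free. We know of no earlier study of this placement problem.

### A. Notation

Codeword positions form the cycle $\mathbb Z_n$. An *arc* is a nonempty set of cyclically consecutive positions, and a *run* of a set is a maximal arc contained in it. The *windows* are the arcs $W_i=\{i,\dots,i+b-1\}$ for $i\in\mathbb Z_n$. We write $d=2t+1$ and assume throughout that $2\le b\le k$ and $d>b$. The parity of $d$ is never used, so $t$ may also be a half-integer.

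## II. Preliminaries

For $X\subseteq\mathbb Z_n$, let $\nu(X)$ be the number of $i$ for which $W_i$ meets $X$. The $b$-weight and the $b$-symbol distance are
$$w_b(\mathbf x)=\nu(\operatorname{supp}\mathbf x),\qquad d_b(\mathbf x,\mathbf y)=w_b(\mathbf x-\mathbf y).$$
If $g_x\in\{1,\dots,n\}$ is the distance from $x\in X$ to the next element of $X$, then
$$\nu(X)=\sum_{x\in X}\min(g_x,b).\tag{1}$$
In particular, inserting a new coordinate never decreases a $b$-symbol distance.

Call a nonempty set *filled* if every run of its complement has at least $b$ positions. To *fill* a nonempty set, add to it all shorter runs of its complement. This does not change $\nu$. If $X$ has $c$ runs, then
$$\nu(X)\le |X|+(b-1)c,\quad\text{with equality if $X\ne\mathbb Z_n$ is filled.}\tag{2}$$
By filling, every nonempty $X$ satisfies
$$\nu(X)\ge\min(n,|X|+b-1),\tag{3}$$
and $\nu(X)=|X|+b-1<n$ holds only if $X$ is an arc.

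**Definition 1.** Let $n=k+r$. A *placement* is a set $P\subseteq\mathbb Z_n$ of size $r$. An encoder with placement $P$ writes $\mathbf u\in\mathbb F_q^k$ in order on the positions outside $P$, and writes an arbitrary function $p(\mathbf u)\in\mathbb F_q^r$ on $P$. It is an *interleaved function-correcting $b$-symbol code* (interleaved FCBSC) for $f$ if
$$d_b(\mathrm{Enc}(\mathbf u),\mathrm{Enc}(\mathbf v))\ge d\quad\text{whenever } f(\mathbf u)\ne f(\mathbf v).\tag{4}$$
The least possible $r$ is denoted by $\tilde r_b^f(k,t)$.

The FCBSCs of [4], [5] are the case $P=\{k,\dots,n-1\}$. Their optimal redundancy is denoted by $r_b^f(k,t)$, so $\tilde r_b^f(k,t)\le r_b^f(k,t)$.

From now on, $f(\mathbf u)=\mathbf F\mathbf u$, where $\mathbf F\in\mathbb F_q^{l\times k}$ has rank $l\ge1$. Put $\theta=1-q^{-b}$.

**Theorem 1** ([4, Cor. 3.3], [5, Cor. 1]). *If $t>b-1$, then $r_b^f(k,t)\ge2(t-b+1)$. Also, with $s=\sum_{\mathbf u\in\ker f}w_b(\mathbf u)$,*
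$$r_b^f(k,t)\ge\frac{(2t-b+2)(1-q^{-l})}{\theta}-k+\frac{s}{\theta q^k}.\tag{5}$$

**Definition 2.** For an integer $m$, the *balanced sequence* on $\mathbb Z_n$ with sum $m$ is
$$e_{n,m}(i)=\lfloor (i+1)m/n\rfloor-\lfloor im/n\rfloor .$$
For $0\le m\le n$, it is the indicator function of the *even set* $E_{n,m}$.

These sets are known as maximally even sets or Euclidean rhythms [12]. Three properties follow from the formula.

- **(E1)** An arc of $L$ positions contains $\lfloor Lm/n\rfloor$ or $\lceil Lm/n\rceil$ elements of $E_{n,m}$.
- **(E2)** The set $E_{Nn_0,Nm_0}$ has period $n_0$, with $m_0$ elements in each period.
- **(E3)** The elements of $E_{n,m}$ are $\lceil jn/m\rceil-1$ for $1\le j\le m$. The distance from the $j$th element to the next is $e_{m,n}(-j-1)$.

## III. Interleaved FCBSCs for Linear Functions

For integers $0\le j\le b$, put
$$\phi(j)=\frac{1-q^{-\min(j,l)}}{1-q^{-l}},$$
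and extend $\phi$ to $[0,b]$ by linear interpolation. For $0\le j<b$, put
$$\beta_j=\phi(j+1)-\phi(j),\qquad \alpha_j=\phi(j)-j\beta_j,\qquad \sigma_j=\alpha_j+b\beta_j .$$
The slopes $\beta_j$ are nonincreasing and lie in $[0,1]$. Hence $\phi$ is concave and $\phi(x)=\min_j(\alpha_j+\beta_jx)$. It follows that $\alpha_j\ge0$, that $\sigma_j\ge\phi(b)\ge1/2$, and that
$$n\,\phi(bm/n)=\min_j\big(\alpha_j(n-m)+\sigma_jm\big)\qquad(0\le m\le n).\tag{6}$$
The optimal redundancy will be governed by
$$R=\max_{0\le j<b}\frac{d-\alpha_jk}{\sigma_j}.\tag{7}$$
Since $\alpha_0=0$, $\sigma_0\le b$ and all $\sigma_j\ge1/2$, we have $d/b\le R\le2d$.

### A. Plotkin-like bounds for interleaved FCBSCs

**Theorem 2.** *Every interleaved FCBSC for $f$ with redundancy $r$ and length $n=k+r$ satisfies*
$$d\le n\,\phi\!\left(\frac{b(r+l)}{n}\right).\tag{8}$$
*Equivalently, $r\ge(d-\alpha_j(k-l))/\sigma_j-l$ for all $0\le j<b$. In particular, $r\ge R-l$. The same bounds hold for every injective linear map $\mathbb F_q^k\to\mathbb F_q^{k+r}$ satisfying (4), whether or not it is systematic.*

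*Proof.* We first find $q^l$ codewords with distinct function values that agree outside a set $A$ of $r+l$ positions. This reduction is familiar in the Hamming metric [2], [9].

For an interleaved FCBSC, let $I$ be the positions of $l$ message symbols whose columns in $\mathbf F$ are independent. Take the messages supported on these symbols, and let $A=P\cup I$.

For an injective linear encoder, the subcode $\mathrm{Enc}(\ker f)$ projects bijectively onto some set $J$ of $k-l$ coordinates. Each of its $q^l$ cosets in the code therefore contains a word that vanishes on $J$. Take these words, and let $A=\mathbb Z_n\setminus J$.

A window containing $j$ positions of $A$ takes at most $q^{\min(j,l)}$ values on the chosen words. By the Cauchy–Schwarz inequality, it distinguishes at most
$$q^{2l}\big(1-q^{-\min(j,l)}\big)=q^l(q^l-1)\phi(j)$$
ordered pairs of them. Each of the $q^l(q^l-1)$ ordered pairs of distinct words must be distinguished by at least $d$ windows. Hence
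$$d\le\sum_{i\in\mathbb Z_n}\phi(|W_i\cap A|).\tag{9}$$
Since $\sum_i|W_i\cap A|=b(r+l)$, concavity gives (8). The other forms follow from (6) and $\alpha_j\ge0$. ∎

### B. Matching constructions

We spread a repeated simplex code over an even set. The case $m=n$ of the next lemma is the known constant $b$-weight property of simplex codes; see [13] and [14, Prop. 3.2].

**Lemma 1.** *Let $N=(q^l-1)/(q-1)$, $n=Nn_0\ge b$ and $m=Nm_0$, where $1\le m_0\le n_0$ and $\gcd(m_0,N)=1$. Let $\omega$ be a primitive element of $\mathbb F_{q^l}$, and let $\mathrm{Tr}$ be the trace to $\mathbb F_q$. Number the elements of $E_{n,m}$ in increasing order by $a=0,\dots,m-1$. For $y\in\mathbb F_{q^l}$, let $\mathbf c(y)$ have entry $\mathrm{Tr}(\omega^ay)$ at element $a$ and zeros elsewhere. Then*
$$w_b(\mathbf c(y))=n\,\phi(bm/n)\quad\text{for every }y\ne0.$$

*Proof.* Since $\omega^N\in\mathbb F_q^*$, whether $\mathrm{Tr}(\omega^ay)$ vanishes depends only on $a$ modulo $N$. As $N$ divides $m$, we may read the numbering cyclically.

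The equations $\mathrm{Tr}(z)=\dots=\mathrm{Tr}(\omega^{j-1}z)=0$ define an $\mathbb F_q$-subspace of dimension $l-\min(j,l)$. As $a$ runs over the residues modulo $N$, the element $\omega^ay$ represents each one-dimensional subspace once. So the entries numbered $a,\dots,a+j-1$ are not all zero for exactly
$$\frac{q^l-q^{l-\min(j,l)}}{q-1}=N\phi(j)$$
residues $a$.

By (E2), the $N$ windows $W_i,W_{i+n_0},\dots,W_{i+(N-1)n_0}$ contain the same number $j$ of elements of $E_{n,m}$. If $j>0$, the numbers of their first elements advance by $m_0$, and so cover all residues modulo $N$. These windows therefore contribute $N\phi(j)$ to the weight, which is also true if $j=0$. Thus
$$w_b(\mathbf c(y))=\sum_i\phi(|W_i\cap E_{n,m}|).$$
By (E1), the arguments lie in an interval on which $\phi$ is affine. Their mean is $bm/n$, which proves the lemma. ∎

**Theorem 3.** *Put $\kappa=b^2l\ln q$. Every linear function of rank $l$ satisfies*
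$$R-l\ \le\ \tilde r_b^f(k,t)\ <\ R+\min\Big\{q^{2l},\ 8\big(dq^{-l}+\sqrt{\kappa d}+\kappa\big)+2\Big\}.$$
*The upper bound is achieved by linear encoders whose redundancy depends only on $f(\mathbf u)$. For fixed $q$ and $b$, if $l=o(t)$, then $\tilde r_b^f(k,t)=(1+o(1))R$ uniformly in $k$ and $f$.*

*Proof.* The lower bound is Theorem 2.

For the first upper bound, let $k'=N\lceil k/N\rceil$. Let $m$ be the least integer with $m\ge R$ and $m\equiv N\pmod{N^2}$. Lemma 1 applies with $n=k'+m$. Identify $\mathbb F_q^l$ with $\mathbb F_{q^l}$. Write the entries of $\mathbf c(f(\mathbf u))$ on $E_{n,m}$, and write $\mathbf u$ followed by $k'-k$ zeros on the other positions. By Lemma 1 and (6), codewords with different function values are at distance at least
$$\min_j(\alpha_jk'+\sigma_jm)\ge d.$$
The redundancy is $m+k'-k<R+N^2+N\le R+q^{2l}$.

For the second upper bound, let
$$x=\big\lceil8(dq^{-l}+\sqrt{\kappa d}+\kappa)\big\rceil,\qquad r=\lceil R\rceil+x,\qquad P=E_{k+r,r}.$$
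Take $p(\mathbf u)=\mathbf Gf(\mathbf u)$, with $\mathbf G\in\mathbb F_q^{r\times l}$ uniformly random. For $\mathbf y\ne\mathbf 0$, let $Z_{\mathbf y}$ be the $b$-weight of the word that has $\mathbf{Gy}$ on $P$ and zeros elsewhere. A window with $j$ positions in $P$ is nonzero with probability $1-q^{-j}\ge(1-q^{-l})\phi(j)$. By (E1), (6) and $\sigma_j\ge1/2$,
$$\mathbb E Z_{\mathbf y}\ge(1-q^{-l})(d+x/2)\ge d-dq^{-l}+x/4 .$$
The $r$ entries of $\mathbf{Gy}$ are independent, and changing one changes $Z_{\mathbf y}$ by at most $b$. For $\tau=\sqrt{\kappa r/2}$, the bounded differences inequality [15] gives
$$\Pr(Z_{\mathbf y}\le\mathbb EZ_{\mathbf y}-\tau)\le e^{-2\tau^2/(rb^2)}=q^{-l}.$$
Since $r\le2d+x$,
$$\tau\le\sqrt{\kappa d}+\sqrt{\kappa x/2}\le\sqrt{\kappa d}+\kappa+x/8,$$
so $\mathbb EZ_{\mathbf y}-\tau\ge d$. A union bound over the $q^l-1$ nonzero vectors $\mathbf y$ gives a matrix $\mathbf G$ with all $Z_{\mathbf y}\ge d$. This encoder satisfies (4).

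For the last assertion, use the first bound if $q^{3l}\le d$ and the second otherwise. The error is $O(d^{2/3}+\sqrt{ld}+l)$, while $R\ge d/b$. ∎

### C. Special Cases

*Symbol-pair channels.* For $b=2$ and $l\ge2$, formula (7) becomes
$$R=\max\left\{\frac{q(1-q^{-l})}{2(q-1)}\,d,\ \ \frac{q^2(1-q^{-l})}{q^2-1}\,d-\frac{q-1}{q+1}\,k\right\}.$$
Over $\mathbb F_2$, each message bit thus saves a third of a redundant bit, until the first term takes over.

*Equality in Theorem 2.* In Lemma 1, let $I$ be the first $l$ elements of $E_{n,m}$ and let $P=E_{n,m}\setminus I$. The map $y\mapsto\mathbf c(y)|_I$ is bijective. Put $k=n-m+l$, and let $f$ be the projection onto the message symbols placed on $I$. Encode by completing these symbols to $\mathbf c(y)$ on $P$. This gives $r=m-l$ and $d=n\phi(b(r+l)/n)$. The possible ratios $m/n$ are dense in $(0,1)$, so each of the $b$ inequalities in Theorem 2 is attained for infinitely many pairs $(k,d)$.

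*Appended redundancy.* An appended placement meets at most $r+b-1$ windows. The slopes of $\phi$ are at most $1$, so (9) gives $d\le(r+b-1)\phi(b)+bl$. Conversely, we may append the word of Lemma 1 with $n=m$ equal to the least multiple of $N$ that is at least $d/\phi(b)$. By (1), this is an FCBSC. Therefore
$$\frac{d-bl}{\phi(b)}-b+1\le r_b^f(k,t)<\frac d{\phi(b)}+N .$$
With appended redundancy, the message length therefore has only a bounded effect when $q,b,l$ are fixed.

If $k\ge2d$, then $m=d/\sigma_0$ satisfies $bm/(k+m)\le1$, so the term $j=0$ attains the maximum in (7). For fixed $q,b,l$, with $t\to\infty$ and $k\ge2d$, we obtain
$$\frac{r_b^f(k,t)}{\tilde r_b^f(k,t)}\longrightarrow\frac{b\,(1-q^{-1})}{1-q^{-\min(b,l)}}\in(b/2,\,b].$$

*Comparison with (5).* For integers $1\le j\le b$, we have $jq^{-j}\ge bq^{-b}$, and so
$$q^{-\min(j,l)}\ge\tfrac jb\,q^{-j}+\big(1-\tfrac jb\big)q^{-l}\ge q^{-b}+\big(1-\tfrac jb\big)q^{-l}.$$
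Hence $(1-q^{-l})\phi(x)\le\theta\big(1-q^{-l}(1-x/b)\big)$ at these integers. This also holds at $x=0$, and so on all of $[0,b]$. Now (8) implies
$$r\ge(1-q^{-l})(d/\theta-k)-lq^{-l}.$$
Each window is nonzero on at most a fraction $\theta$ of $\ker f$, so $s\le\theta kq^{k-l}$. The right side of (5) is therefore at most
$$(1-q^{-l})(d/\theta-k)-(b-1)(1-q^{-l})/\theta .$$
Since $lq^{-l}\le1/2<(b-1)(1-q^{-l})/\theta$, the bound of Theorem 2 is strictly larger than (5), before rounding.

*Long messages of any rank.* Let $H$ be the least length of a $q$-ary code with $q^l$ words and Hamming distance at least $\lceil d/b\rceil$. If $k\ge(b-1)H$, then
$$H-l\le\tilde r_b^f(k,t)\le H.$$
For the lower bound, apply $d_b\le b\,d_H$ to the words chosen in the proof of Theorem 2. For the upper bound, encode $f(\mathbf u)$ with that code and place its symbols at least $b$ apart. This is the classical problem mentioned in the introduction.

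## IV. Interleaved FCBSCs for Linear Functions of Large Rank

### A. A Singleton-like criterion

Fix a placement $P$. For $X\subseteq\mathbb Z_n$, let $U_X$ be the span of the columns of $\mathbf F$ whose message symbols lie in $X$, and put
$$\varepsilon(X)=|P\setminus X|-\dim U_X .$$
The next lemma adapts the usual Singleton and random linear coding arguments.

**Lemma 2.**

1. *If an interleaved FCBSC with placement $P$ exists, then $\varepsilon(X)\ge0$ whenever $\nu(X)<d$.*
2. *If $\sum_Xq^{-\varepsilon(X)}\le q-1$, where the sum is over the filled sets with $\nu(X)<d$, then a linear interleaved FCBSC with placement $P$ exists.*

*Proof.* There are $q^{\dim U_X}$ messages that vanish outside $X$ and have distinct function values. If $\varepsilon(X)<0$, two of their codewords also agree on $P\setminus X$. They then differ only inside $X$, so $\nu(X)\ge d$. This proves part 1.

For part 2, take $p(\mathbf u)=\mathbf Gf(\mathbf u)$ with $\mathbf G$ uniformly random and its rows indexed by $P$. Suppose that $f(\mathbf u)\ne\mathbf 0$ and $w_b(\mathrm{Enc}(\mathbf u))<d$. Let $X$ be obtained by filling the support of this codeword. Then $\nu(X)<d$, and the rows indexed by $P\setminus X$ annihilate the nonzero vector $f(\mathbf u)\in U_X$. For a given $X$, these rows annihilate some nonzero vector of $U_X$ with probability at most
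$$\frac{q^{\dim U_X}-1}{q-1}\,q^{-|P\setminus X|}<\frac{q^{-\varepsilon(X)}}{q-1}.$$
A union bound completes the proof. ∎

### B. An extremal property of even sets

By (2), the sets with small $\nu$ are those made of a few short arcs. We show that no arrangement is harder to cover by such sets than the even one. Balanced sequences have other known extremal properties [12], [16], and their recursion along Euclid's algorithm is classical [12].

For $c\ge1$ and $0\le L\le n$, let $\mathcal A(c,L)$ be the family of $L$-subsets of $\mathbb Z_n$ with at most $c$ runs. Taking complements maps it onto $\mathcal A(c,n-L)$. For $x:\mathbb Z_n\to\mathbb Z$, write $x(X)=\sum_{i\in X}x(i)$ and
$$M_{c,L}(x)=\max_{X\in\mathcal A(c,L)}x(X).$$

**Lemma 3.** *If $x:\mathbb Z_n\to\mathbb Z$ has sum $m$, then $M_{c,L}(x)\ge M_{c,L}(e_{n,m})$ for all $c\ge1$ and $0\le L\le n$.*

*Proof.* We use induction on $n$. The cases $L=0$ and $L=n$ are immediate, and they cover $n=1$. Let $0<L<n$. Subtracting the same integer from all entries of both sequences, we may assume that $0\le m<n$. If $m=0$, averaging over all arcs of length $L$ proves the claim. So let $0<m<n$.

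*Step 1: reduction to $x\ge0$.* Extend $x$ periodically, and choose $h:\mathbb Z\to\mathbb Z$ with $h(i)-h(i-1)=x(i)$. Since $h(i+n)=h(i)+m$ and $m>0$, the running maximum $h^*(i)=\max_{j\le i}h(j)$ is finite. The sequence $x^*(i)=h^*(i)-h^*(i-1)$ is nonnegative, has period $n$, and has sum $m$.

If $x^*(i)>0$, then $h^*(i)=h(i)$. Hence every arc $B=\{a+1,\dots,i\}$ that ends at such a position satisfies
$$x(B)=h(i)-h(a)\ge h^*(i)-h^*(a)=x^*(B).\tag{10}$$

Take $X$ attaining $M_{c,L}(x^*)$. If a run of $X$ ends at a zero of $x^*$, move that run one step backwards. This preserves $|X|$, does not decrease $x^*(X)$, and does not increase the number of runs, although two runs may merge.

For each run, consider the distance from its last position back to the nearest position where $x^*>0$. The sum of these distances decreases at every move, so the process stops. At that point (10) applies to every run, and $M_{c,L}(x)\ge M_{c,L}(x^*)$. We may therefore assume that $x\ge0$.

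*Step 2: passing to the gaps.* Put $x(i)$ tokens on position $i$, and number the $m$ tokens cyclically. Let $g(j)\ge0$ be the distance from token $j$ to the next token, so that $g:\mathbb Z_m\to\mathbb Z$ has sum $n$. Define $g_e$ in the same way from $e=e_{n,m}$. By (E3), $g_e$ is a reflection of $e_{m,n}$, and so has the same maxima $M$.

Let $V=M_{c,L}(e)$, so that $1\le V\le m$. Take a set attaining $V$, discard its runs without tokens, and trim the other runs so that they begin and end with tokens. This leaves $c'$ arcs, where $1\le c'\le c$. The gaps inside these arcs form a set $Y\subset\mathbb Z_m$ with at most $c'$ runs, and
$$|Y|=V-c',\qquad g_e(Y)+c'\le L .$$

Apply the induction hypothesis to $g$ with parameters $c'$ and $m-|Y|$, and take complements. We obtain a set $Y'\subset\mathbb Z_m$ with $c''\le c'$ runs such that
$$|Y'|=V-c'<m,\qquad g(Y')\le g_e(Y).$$
A run $B$ of $Y'$ joins $|B|+1$ tokens of $x$, which lie on an arc of at most $g(B)+1$ positions. Different runs use different tokens. This accounts for $V-c'+c''$ tokens. Choose $c'-c''$ further tokens, which is possible because $V\le m$, and cover each by its own position.

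We have now covered at least $V$ tokens by at most $c'$ arcs, using at most $g(Y')+c'\le L$ positions. Enlarge their union to $L$ positions by adding adjacent positions. This shows that $M_{c,L}(x)\ge V$. ∎

For $A\subseteq\mathbb Z_n$, $1\le L\le n$ and $V\le|A|$, define
$$\mu(A;L,V)=\min\{\nu(X):\ |X|\ge L,\ |X\cap A|\ge V\}.$$

**Corollary 1.** *For all such $A$, $L$ and $V$, we have $\mu(A;L,V)\le\mu(E_{n,|A|};L,V)$.*

*Proof.* Take a set $X$ attaining the right side, and fill it. If $X=\mathbb Z_n$, there is nothing to prove. Otherwise $\nu(X)=|X|+(b-1)c$, where $c$ is the number of runs of $X$. Lemma 3, applied to the indicator function of $A$, gives $X'\in\mathcal A(c,|X|)$ with $|X'\cap A|\ge V$. By (2), $\nu(X')\le\nu(X)$. ∎

### C. Optimal redundancy over large fields

Call $f$ an *MDS function* if every $l$ columns of $\mathbf F$ are independent. Define
$$r^-=\min\{r\ge0:\ \mu(E_{k+r,\,r+l};\,r+1,\,r+1)\ge d\},$$
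$$r^+=\min\{r\ge0:\ \mu(E_{k+r,\,r};\,r+1,\,r+1-l)\ge d\}.$$
These numbers depend only on $k,l,b,d$. By (3), both are at most $d-b$.

**Theorem 4.** *Let $q>2^{k+d}$. Every linear function of rank $l$ satisfies*
$$r^-\le\tilde r_b^f(k,t)\le r^+ .$$
*The lower bound is attained by a coordinate projection. The upper bound is attained by every MDS function, and for these functions the even placement is optimal.*

*Proof.* Let $r\le d-b$. There are $2^n\le q-1$ subsets of $\mathbb Z_n$. By Lemma 2, a code with placement $P$ therefore exists if and only if $D(f,P)\ge d$, where
$$D(f,P)=\min\{\nu(X):\ \dim U_X+|X\cap P|\ge r+1\}.$$
With $I$ as in the proof of Theorem 2, we have $|X\cap I|\le\dim U_X\le\min(l,|X\setminus P|)$. Consequently
$$\mu(P;r+1,r+1-l)\le D(f,P)\le\mu(P\cup I;r+1,r+1).\tag{11}$$
The left inequality is an equality for MDS functions. The right inequality is an equality for the projection onto the symbols placed on $I$.

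Taking $r=r^+$ and $P=E_{n,r}$ in the left inequality gives $\tilde r_b^f(k,t)\le r^+$. For an MDS function, Corollary 1 shows that no placement with $r<r^+$ has $D(f,P)\ge d$.

The right inequality and Corollary 1 give $\tilde r_b^f(k,t)\ge r^-$. To attain this bound, take $r=r^-$, split $E_{n,r+l}$ into sets $P$ and $I$ of sizes $r$ and $l$, and let $f$ be the projection onto the symbols placed on $I$. ∎

**Corollary 2.** *Let $q>2^{k+d}$ and let $f$ be an MDS function of rank $l$.*

1. *With appended redundancy, $r_b^f(k,t)=2t+1-b$.*
2. *We have $\tilde r_b^f(k,t)<r_b^f(k,t)$ if and only if $k>b$ and $(k-l-1)(2t-b-l)\ge l(l+1)$.*
3. *Let $d\ge l+b$ and $r_0=l-1+\lceil(d-l)/b\rceil$. If $k\ge(l+b-1)r_0$, then $\tilde r_b^f(k,t)=r_0$.*

*Proof.* Call $X$ *admissible* if $|X|\ge r+1$ and $|X\cap P|\ge r+1-l$. Then $D(f,P)$ is the least value of $\nu$ on admissible sets.

1) An appended placement together with one adjacent position is an admissible arc. With (3), this gives $D(f,P)=r+b$.

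2) By (1), a code can be lengthened by inserting constant symbols. So it suffices to decide whether redundancy $r=d-b-1$ is possible, and by Corollary 1 we may take $P=E_{n,r}$. If $k=b$, then $n<d$ and no code exists.

Let $k>b$, so that $r+b<n$. By (3) and its equality case, $D(f,P)\le r+b$ holds exactly when some arc of $r+1$ positions has at most $l$ message positions. By (E1) and averaging, the least number of message positions in such an arc is $\lfloor(r+1)k/n\rfloor$. A code therefore exists if and only if $(r+1)k\ge(l+1)(k+r)$. This is equivalent to $(k-l-1)(r-l)\ge l(l+1)$, and $r=2t-b$.

3) If $r<l$, every arc of $r+1$ positions is admissible, so $D(f,P)\le r+b<d$. If $r\ge l$, start from $r+1-l$ positions of $P$ and add $l$ further positions, each adjacent to the current set. By (2),
$$D(f,P)\le b(r+1-l)+l.$$
Thus $r\ge r_0$ is necessary.

Now take $r=r_0$ and $P=E_{n,r}$. By (E3), consecutive elements of $P$ are at distance at least $l+b$. Let $X$ be admissible. After deleting message positions, we may assume that $|X|=r+1$, so that $X$ has $j\le l$ message positions.

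For $x\in X\cap P$, let $j_x$ be the number of elements of $X$ strictly between $x$ and the next element of $P$. The terms of (1) belonging to $x$ and these elements sum to at least $b+j_x$. Indeed, either one of these terms equals $b$, or they all equal their gaps, whose sum is at least $l+b$. Every remaining term of (1) is at least $1$. Hence
$$\nu(X)\ge b(r+1-j)+j\ge b(r+1-l)+l\ge d .$$
So $r^+=r_0$. ∎

### D. Long reads over any field

**Theorem 5.** *Fix $q$, $0<\lambda<1$ and $\delta>0$. Let $k\to\infty$ with $l/k\to\lambda$, $d/k\to\delta$, $b\to\infty$ and $b/k\to0$. Put*
$$\rho=\min\left\{\delta,\ \frac{\lambda+\delta-1+\sqrt{(\lambda+\delta-1)^2+4\lambda}}2\right\}.$$
*Then $\tilde r_b^f(k,t)\le(\rho+o(1))k$ for every linear function of rank $l$. For a fraction $1-o(1)$ of these functions, $\tilde r_b^f(k,t)=(\rho+o(1))k$.*

*Proof.* Let $\rho_1$ be the second term in the minimum, and put $\psi(x)=x\big(1-\delta/(1+x)\big)$. For $x\ge0$, the sign of $\psi(x)-\lambda$ is the sign of $x-\rho_1$.

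For the upper bound, fix $x>\rho$, so that $x>\delta$ or $\psi(x)>\lambda$. Let $r=\lceil xk\rceil$ and $P=E_{n,r}$. In both cases $n\ge d$ for large $k$. By (2), a filled set $X$ with $\nu(X)<d$ has fewer than $d$ positions and at most $d/b=o(k)$ runs. It is determined by the endpoints of its runs, so there are $2^{o(k)}$ such sets.

By (E1), $|P\setminus X|\ge r(1-d/n)-d/b$. Since $\dim U_X\le\min(l,|X\setminus P|)$, we get
$$\varepsilon(X)\ge\max\{\,r-d,\ \ r(1-d/n)-d/b-l\,\}\ge\eta k$$
for some constant $\eta>0$ and all large $k$. Part 2 of Lemma 2 now gives a code.

For the lower bound, let $h=\lceil2\log_qk\rceil$. In a uniformly random $l\times k$ matrix, any given $l-h$ columns are dependent with probability at most $q^{-h}\le k^{-2}$. So with probability $1-o(1)$, every $l-h$ cyclically consecutive columns are independent. Since $\lambda<1$, the matrix also has rank $l$ with probability $1-o(1)$.

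Take such a matrix and an optimal code for it, with any placement $P$. Necessarily $d\le n$. By averaging, some arc $X$ of $d-b$ positions contains at least $(d-b)r/n$ elements of $P$. It has $\nu(X)<d$. Its message symbols are cyclically consecutive, so $\dim U_X\ge\min(l-h,|X\setminus P|)$. Part 1 of Lemma 2 gives
$$r\ge d-b\qquad\text{or}\qquad r\big(1-(d-b)/n\big)\ge l-h .$$
Every limit point $x$ of $r/k$ therefore satisfies $x\ge\delta$ or $\psi(x)\ge\lambda$. In either case $x\ge\rho$. ∎

In this regime, Theorem 1 shows that appended redundancy needs at least $(\delta-o(1))k$ symbols. We have $\rho<\delta$ exactly when $1/\lambda>1+1/\delta$, which is the limiting form of the condition in Corollary 2. For example, $\lambda=1/10$ and $\delta=1/2$ give $\rho<0.175$, compared with at least $0.5$ for appended redundancy.

### E. Recovering bounds for ECCs

If $f$ is bijective, then $l=k$ and the code is a classical error-correcting code (ECC). Inequality (8) becomes
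$$n\ge\frac{q^b}{q^b-1}\,(2t+1)(1-q^{-k}),$$
which is the Plotkin-like bound for $b$-symbol codes [13]. The same substitution in (5) gives only the factor $2t-b+2$ in place of $2t+1$.

For bijective $f$ we also have $\varepsilon(X)=r-|X|$. Part 1 of Lemma 2, applied to an arc of $r+1$ positions, gives the Singleton bound $2t+1\le n-k+b$ of [17]. Neither bound depends on the placement. By Corollary 2, when $q>2^{k+d}$, moving the redundancy saves nothing if the whole message must be protected.
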